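\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Bb}{\bar{\mathsf{B}}}
\newcommand{\pois}{\textup{\texttt{Poisson}}}
\newcommand{\Ber}{\textup{\texttt{Bernoulli}}}
\newcommand{\BETA}{\textup{\texttt{Beta}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The convergent Indian buffet process, one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
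We give a short proof of Ohn's theorem on the convergent Indian buffet
process: its restaurant, hierarchical and random measure descriptions have
the same explicit law, and its number of features is Poisson with a mean that
increases to a finite limit. The restaurant is the hierarchical model with
its columns grouped by the position of their first one. In terms of
generating functions, this is the law of total expectation for a single
column. The proof needs no enumeration of matrices, no induction on the law
of the matrix and no posterior distribution of a random measure.
\end{abstract}

\section{Introduction}

In this paper, we simplify the proof of the main result of Ohn \cite{ohn} on
the convergent Indian buffet process (CIBP). The CIBP is a variant of the
Indian buffet process (IBP) of \cite{gg} in which the expected number of
features stays bounded. The result gives the law of the number of features
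and identifies three descriptions of the process. It is stated in \cite{ohn}
as Propositions 2.1 and 3.1--3.3 and Corollary 2.2, and we prove all five
statements for the full range of parameters.

The proofs we know, for the CIBP and its relatives, take one of two routes.
The first goes through the probability of a whole matrix. In \cite{ohn}, one
counts the matrices in an equivalence class, sums out the number of columns
and telescopes a sum of beta functions. One then obtains the same formula
from the restaurant by an induction and a second count. The standard IBPs are
treated by similar enumerations \cite{gg,bpj}. In \cite{gcr}, the CIBP
appears as a Poisson mixture of beta Bernoulli models, and its restaurant is
derived from a general product-form probability function. The second route
goes through the posterior distribution of a random measure. This posterior
is taken from Kim's theorem \cite{kim} in \cite{tj,ohn}. It is derived in
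\cite{james} by a change of measure and a disintegration, and in \cite{bwj},
for infinite L\'evy measures, by thinning a Poisson process once for each
observation.

We need neither intermediate object. We compute the law of \emph{one column}
and insert it in the Poisson generating function. A single line,
\eqref{eq:main} below, then shows that the restaurant and the hierarchical
model agree, and their common law can be read off from it.

The ingredients are known. That each dish of a buffet follows its own P\'olya
urn is used in \cite[Example 11]{bjp}. Grouping features by their first
appearance is the idea behind the size-biased constructions of \cite{tj} and
\cite[Theorem 1.4]{roy}. Our identity \eqref{eq:pgf} is the finite case of
Campbell's formula, and its consequence for the hierarchical model is the
colouring theorem \cite{kingman}. The resulting product of Poisson
probabilities is also visible in known formulas, such as
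\cite[Theorem 1.6]{roy}. Our contribution is only to combine these ideas into
a direct proof, which does not rely on any of the cited results.

\subsection{Convergent Indian buffet process}

Throughout, $\gamma>0$, $\alpha>0$ and $\kappa\ge0$ are fixed, and $p\ge1$ is
the number of objects. With $\B$ the beta function, put
\[
  \Bb^{a,b}:=\frac{\B(\alpha+a,\kappa+1+b)}{\B(\alpha,\kappa+1)},
\]
which is written $\Bb^{a,b}_{\alpha,\kappa+1}$ in \cite{ohn}.

\begin{definition}[Restaurant analogy]\label{def:R}
Customers $j=1,\dots,p$ arrive in turn. Given the past, customer $j$ makes
the following choices independently.
\begin{itemize}
\item Each dish $k$ that has been taken by $m_{j,k}\ge1$ earlier customers is
taken with probability
\begin{equation}\label{eq:old}
  \frac{m_{j,k}+\alpha}{j+\kappa+\alpha}.
\end{equation}
\item A number $N_j\sim\pois(\gamma\Bb^{1,j-1})$ of new dishes is taken.
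\end{itemize}
The outcome is the binary matrix $\Xi=(\xi_{jk})$ in which $\xi_{jk}=1$
exactly when customer $j$ takes dish $k$.
\end{definition}

\subsection{Organization}

Section~\ref{sec:prop} introduces the single column and uses it to find the
law of the number of features. Section~\ref{sec:rep} states the two
representation theorems, Section~\ref{sec:proofs} proves them, and
Section~\ref{sec:conc} sums up the argument.

\subsection{Notation}

We write $[p]:=\{1,\dots,p\}$ and $\Delta_1:=\{0,1\}^p\setminus\{\zero\}$,
and $|\bu|$ is the number of ones in $\bu$. Our matrices have $p$ rows and
finitely many nonzero columns, and are padded with zero columns. For
$\bu\in\Delta_1$, let $K_\bu$ count the columns $\xi_{\bullet k}$ of $\Xi$
that equal $\bu$. The number of features is
$K^+:=\sum_{\bu\in\Delta_1}K_\bu$, and $m_1,\dots,m_{K^+}$ are the sums of
the nonzero columns. The \emph{lof-equivalence class} $[\Xi]$ is $\Xi$ up to
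the order of its columns. To specify $[\Xi]$ is thus to specify the vector
$(K_\bu)_{\bu\in\Delta_1}$.

\section{Properties}\label{sec:prop}

\subsection{Distribution of the number of features}

Let $\theta\sim\BETA(\alpha,\kappa+1)$ and, given $\theta$, let
$U_1,U_2,\dots$ be independent $\Ber(\theta)$ variables. Put
\[
  \bU:=(U_1,\dots,U_p),\qquad T:=\min\{j\ge1:U_j=1\}.
\]
Almost surely $\theta>0$, and hence $T<\infty$. For a binary word
$(u_1,\dots,u_j)$ with $m$ ones, the beta integral gives
\begin{equation}\label{eq:word}
  \P(U_1=u_1,\dots,U_j=u_j)=\E\bigl[\theta^m(1-\theta)^{j-m}\bigr]
  =\Bb^{m,j-m}.
\end{equation}
For the words $(0,\dots,0,1)$ and $(0,\dots,0)$, this says
\begin{equation}\label{eq:T}
  \P(T=j)=\Bb^{1,j-1}>0,\qquad \P(T>p)=\Bb^{0,p}.
\end{equation}
In particular, $\Bb^{0,p}\le1$, and $N_j$ has mean $\gamma\P(T=j)$.

\begin{proposition}\label{prop:number}
Under Definition~\ref{def:R},
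$K^+\sim\pois\bigl(\gamma(1-\Bb^{0,p})\bigr)$. As $p\to\infty$, the mean
increases strictly to $\gamma$, and $K^+$ tends in distribution to
$\pois(\gamma)$.
\end{proposition}

\begin{proof}
The $N_j$ are independent, so $K^+=N_1+\dots+N_p$ is Poisson with mean
$\gamma\P(T\le p)$. By \eqref{eq:T}, this mean equals $\gamma(1-\Bb^{0,p})$
and increases strictly to $\gamma\P(T<\infty)=\gamma$. The last claim holds
because Poisson probabilities are continuous in the mean.
\end{proof}

\subsection{Exchangeability}

As for the IBP, exchangeability is understood up to the order of the columns.
It follows from Theorem~\ref{thm:H} in the next section.

\begin{corollary}
Under Definition~\ref{def:R}, a fixed permutation of the rows of $\Xi$ does
not change the law of $[\Xi]$.
\end{corollary}

\begin{proof}
A permutation of the rows permutes the counts $K_\bu$ and preserves $|\bu|$.
By Theorem~\ref{thm:H}, the counts are independent and the law of $K_\bu$
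depends only on $|\bu|$.
\end{proof}

\section{Alternative representations}\label{sec:rep}

This section recalls the two other descriptions of the CIBP from \cite{ohn}
and states that they agree with the restaurant. The proofs follow in
Section~\ref{sec:proofs}.

\subsection{Hierarchical representation}

\begin{definition}[Hierarchical representation]\label{def:H}
Draw $K\sim\pois(\gamma)$, then independent
$\theta_k\sim\BETA(\alpha,\kappa+1)$ for $k\le K$, and then independent
$\xi_{jk}\sim\Ber(\theta_k)$ for $j\in[p]$ and $k\le K$.
\end{definition}

The following theorem contains Propositions 3.1 and 3.2 of \cite{ohn}.

\begin{theorem}\label{thm:H}
Under both Definition~\ref{def:R} and Definition~\ref{def:H}, the counts
$K_\bu$, $\bu\in\Delta_1$, are independent, with
$K_\bu\sim\pois(\gamma\Bb^{|\bu|,p-|\bu|})$. Hence $[\Xi]$ has the same law
under the two definitions, namely
\begin{equation}\label{eq:pmf}
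  \P([\Xi])=\frac{\gamma^{K^+}}{\prod_{\bu\in\Delta_1}K_\bu!}\,
  \e^{-\gamma\sum_{j=1}^p\Bb^{1,j-1}}\prod_{k=1}^{K^+}\Bb^{m_k,p-m_k}.
\end{equation}
\end{theorem}

\subsection{Random measure representation}

Let $\Lambda_0$ be a nonatomic probability measure on a Polish space
$\Omega$. Let $\lambda_0$ be its density with respect to a nonatomic
$\sigma$-finite measure $\dd\omega$, which may be $\Lambda_0$ itself.

\begin{definition}[Random measure representation]\label{def:M}
Let $\Phi$ be a Poisson process on $(0,1)\times\Omega$ with mean measure
\begin{equation}\label{eq:levy}
  \frac{\gamma}{\B(\alpha,\kappa+1)}\,
  q^{\alpha-1}(1-q)^\kappa\,\dd q\,\Lambda_0(\dd\omega),
\end{equation}
and form the completely random measure
$\mu:=\sum_{(q,\omega)\in\Phi}q\delta_\omega$. Given $\mu$, let
$X_1,\dots,X_p$ be independent Bernoulli processes with mean $\mu$. That is,
$X_j$ puts a unit mass at each atom $\omega$ of $\mu$ with probability
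$\mu(\{\omega\})$, independently over the atoms, and has no other mass.
\end{definition}

To speak of a density, we must fix a reference measure. The measures
$X_1,\dots,X_p$ determine, and are determined by, the finite sets
\[
  A_\bu:=\bigl\{\omega:(X_1(\{\omega\}),\dots,X_p(\{\omega\}))=\bu\bigr\},
  \qquad \bu\in\Delta_1.
\]
Let $\nu$ be the usual measure on finite subsets of $\Omega$: it gives mass
one to the empty set, and on $n$-point sets it is the image of
$\dd\omega_1\cdots\dd\omega_n/n!$. By the density of $(X_1,\dots,X_p)$ we
mean that of $(A_\bu)_{\bu\in\Delta_1}$ with respect to the product of copies
of $\nu$.

\begin{theorem}\label{thm:M}
Let $X_1,\dots,X_p$ follow Definition~\ref{def:M}. Let $\Xi$ follow
Definition~\ref{def:R} or Definition~\ref{def:H}, and let
$\omega_1,\omega_2,\dots$ be i.i.d.\ from $\Lambda_0$ and independent of
$\Xi$. Then
\begin{equation}\label{eq:label}
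  (X_j)_{j\in[p]}\overset{d}{=}
  \Bigl(\sum_k\xi_{jk}\delta_{\omega_k}\Bigr)_{j\in[p]}.
\end{equation}
At a configuration with distinct atoms $\omega_1^*,\dots,\omega_{K^+}^*$,
where $\omega_k^*$ belongs to $m_k\ge1$ of the $p$ measures, the density of
$(X_1,\dots,X_p)$ is
\begin{equation}\label{eq:density}
  \e^{-\gamma\sum_{j=1}^p\Bb^{1,j-1}}
  \prod_{k=1}^{K^+}\gamma\,\Bb^{m_k,p-m_k}\lambda_0(\omega_k^*).
\end{equation}
\end{theorem}

Formula \eqref{eq:density} is Proposition 3.3 of \cite{ohn}, where it is
printed without the factor $\gamma^{K^+}$. The factor is needed unless it is
absorbed into $\lambda_0$ or the reference measure. Without it, the
expression for $p=1$ integrates to $\exp\{(1-\gamma)\Bb^{1,0}\}$.

\section{Proofs for Section~\ref{sec:rep}}\label{sec:proofs}

Both proofs use the Poisson generating function. Let $Y_1,Y_2,\dots$ be
i.i.d.\ and independent of $N\sim\pois(c)$, and let $f$ be measurable with
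values in $[0,1]$. Then
\begin{equation}\label{eq:pgf}
  \E\prod_{k=1}^N f(Y_k)
  =\sum_{n\ge0}\e^{-c}\frac{c^n}{n!}\bigl(\E f(Y_1)\bigr)^n
  =\exp\bigl\{c\,\E[f(Y_1)-1]\bigr\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:H}}

\begin{proof}
The hierarchical matrix consists of a $\pois(\gamma)$ number of independent
copies of $\bU$. We first describe the restaurant matrix in the same terms.

If $U_1,\dots,U_{i-1}$ contain $m$ ones, then \eqref{eq:word} and
$\B(x+1,y)/\B(x,y)=x/(x+y)$ give
\[
  \P(U_i=1\mid U_1,\dots,U_{i-1})
  =\frac{\Bb^{m+1,i-1-m}}{\Bb^{m,i-1-m}}
  =\frac{m+\alpha}{i+\kappa+\alpha},
\]
which is the rule \eqref{eq:old}. The column of a dish first taken by
customer $j$ begins with $j-1$ zeros and a one, and continues by this rule.
It therefore has the law of $\bU$ given $T=j$. The rule involves only the
history of the dish concerned, and the law of $N_j$ does not depend on the
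past. So we may run the restaurant by drawing $N_1,\dots,N_p$ first and then
completing each column independently. By \eqref{eq:T}, the restaurant matrix
thus consists of $p$ independent groups of columns, where group $j$ is a
$\pois(\gamma\P(T=j))$ number of independent copies of $\bU$ given $T=j$.

Fix $z_\bu\in[0,1]$ for $\bu\in\Delta_1$, set $z_\zero:=1$, and let
\[
  Z:=\prod_k z_{\xi_{\bullet k}}=\prod_{\bu\in\Delta_1}z_\bu^{K_\bu}.
\]
Write $\E_{\mathrm R}$ and $\E_{\mathrm H}$ for expectation under
Definitions~\ref{def:R} and~\ref{def:H}. Then
\begin{equation}\label{eq:main}
  \E_{\mathrm R}Z
  =\prod_{j=1}^p\e^{\gamma\P(T=j)\,\E[z_\bU-1\mid T=j]}
  =\e^{\gamma\,\E[z_\bU-1]}
  =\E_{\mathrm H}Z.
\end{equation}
The outer equalities are \eqref{eq:pgf}. The middle one is the law of total
expectation, since $z_\bU-1=0$ when $T>p$.

The common value in \eqref{eq:main} is
$\prod_{\bu\in\Delta_1}\e^{\gamma\P(\bU=\bu)(z_\bu-1)}$. This is the joint
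generating function of independent Poisson variables with means
$\gamma\P(\bU=\bu)=\gamma\Bb^{|\bu|,p-|\bu|}$, which proves the first claim.
The means add up to $\gamma\P(T\le p)=\gamma\sum_{j=1}^p\Bb^{1,j-1}$, so the
product of the Poisson probabilities is \eqref{eq:pmf}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M}}

\begin{proof}
The measure \eqref{eq:levy} is $\gamma Q$ for the probability measure
$Q:=\BETA(\alpha,\kappa+1)\otimes\Lambda_0$. We may therefore take $\Phi$ to
be the first $K$ terms of an i.i.d.\ sequence $(\theta_k,\omega_k)\sim Q$,
with $K\sim\pois(\gamma)$ independent of the sequence. Indeed,
\eqref{eq:pgf}, with $f$ constant on the cells $C$ of a finite measurable
partition, shows that the numbers of these points in the cells are
independent $\pois(\gamma Q(C))$ variables.

The $\omega_k$ are almost surely distinct, so $\mu(\{\omega_k\})=\theta_k$
for $k\le K$. Hence the entries $\xi_{jk}:=X_j(\{\omega_k\})$ form the matrix
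of Definition~\ref{def:H}, and this matrix is independent of
$(\omega_k)_{k\ge1}$. This is \eqref{eq:label} for Definition~\ref{def:H}.

Now let $\Xi$ follow either definition. The sets associated with the right
side of \eqref{eq:label} are $A_\bu=\{\omega_k:\xi_{\bullet k}=\bu\}$. Given
$\Xi$, they are independent, and $A_\bu$ consists of $K_\bu$ independent
draws from $\Lambda_0$. Their conditional density, on sets of these sizes, is
therefore
\[
  \prod_{\bu\in\Delta_1}
  \Bigl(K_\bu!\prod_{\omega\in A_\bu}\lambda_0(\omega)\Bigr).
\]
It depends on $\Xi$ only through $[\Xi]$, so Theorem~\ref{thm:H} gives
\eqref{eq:label} for Definition~\ref{def:R} as well. Multiplying it by
\eqref{eq:pmf} cancels the factorials and leaves \eqref{eq:density}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Both rules of the restaurant describe one beta Bernoulli sequence. The rates
of new dishes are $\gamma$ times the law of its first success time $T$, and
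the rule for old dishes is its predictive rule. The number of features
converges because $T$ is finite. The restaurant agrees with the hierarchical
model by conditioning on $T$, and the random measure representation adds only
independent labels to the columns.

\end{document}
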